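\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\med}{\mathrm{med}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\pt}[1]{\langle #1\rangle}

\title{All Deterministic Strategyproof Facility Location Mechanisms\\ on the Line for Agents with Multiple Locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider locating one facility on the real line for agents who each control several locations, when it is known which locations were reported together. Yan and Chen (2020) studied the deterministic mechanisms that are anonymous, efficient, and strategyproof against manipulation, replication and hiding of locations. We characterize all deterministic strategyproof mechanisms, assuming neither anonymity nor efficiency and placing no restriction on the range or on the treatment of ties. The mechanisms correspond one-to-one to families of max--min formulas with interlacing constants. The constants are chosen in stages from explicit sets, and we prove that these sets are never empty. The same characterization holds for manipulation only, with arbitrary numbers of locations per agent, which answers a question of Yan and Chen. We deduce a closed form for the efficient mechanisms, which corrects their theorem at profiles with non-unique medians. For three or more agents with all three types of behavior, we also determine the strong group strategyproof mechanisms.
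\end{abstract}

\section{Introduction}

A planner who builds a facility on a line has to rely on what the agents say about their locations. When each agent has one location, the mechanisms that make honesty a dominant strategy are well understood. The basic ones are the generalized medians of \cite{moulin80}, which combine the reports with a list of constants.

An agent may instead speak for several locations and care about their total distance to the facility \citep{pt09}. She can then misstate locations (manipulation), repeat them (replication), or omit them (hiding). \cite{yc20} took up the characterization problem for this model. Their main theorem states that an anonymous and efficient mechanism that is strategyproof against all three types of behavior applies a generalized median to one fixed convex combination of the endpoints of each agent's median interval, and conversely. They state the same result for manipulation only when all agents have equally many locations, and they ask what happens without that assumption.

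Anonymity and efficiency both exclude natural mechanisms. A planner may give some communities priority, or may be unable to build on part of the line. There is also a difficulty that persists under both assumptions. An agent with an even number of locations can be indifferent over a whole interval. Her report may then be used, at no cost to her, to decide which mechanism the other agents face. Several agents can be in this position at once, and their effects have to be compatible. Because of such ties, the theorem of \cite{yc20} needs a correction in both directions (Example~\ref{ex:correction}).

In this paper, we characterize all deterministic strategyproof mechanisms for this model. Once some reports are fixed, the mechanism left to the other agents has a range and a max--min formula, which together we call a scheme. We show that fixing one more report changes the scheme in a very limited way. The new constants interlace the old ones, and new gaps can appear in the range only where the reporting agent is both indifferent and a dictator. The central step is an extension lemma: the restrictions that different agents impose on a scheme can always be met together. Hence every strategyproof mechanism is built, in exactly one way, by choosing schemes in $n+1$ stages from explicit nonempty sets, where $n$ is the number of agents. No incentive constraint remains to be checked (Theorem~\ref{thm:main}).

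We then add efficiency and obtain a closed form, with or without anonymity (Theorem~\ref{thm:eff} and Corollary~\ref{cor:anon}). Next we treat manipulation only with arbitrary numbers of locations (Theorem~\ref{thm:mani}). Finally, we show that all these mechanisms are group strategyproof, and we find the strong group strategyproof ones when $n\ge 3$ and all three types of behavior are allowed.

\subsection{Related Work}

The model with several locations per agent comes from \cite{pt09} and is a special case of the regression problem of \cite{dfp10}. Hiding was introduced by \cite{hms20}. The work closest to ours is \cite{yc20}, whose model and terminology we use.

For single-peak preferences, max--min formulas go back to \cite{moulin80}. \cite{bj94} allow an arbitrary range, and \cite{bj83} and \cite{mm11} study symmetric preferences. Our Lemma~\ref{lem:scheme}, which concerns profiles without ties, is a version of these results. We prove it because our domains differ from theirs. The proof uses the option-set method of \cite{bp90} and the median decomposition of max--min formulas \citep{marichal09}.

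Single-plateau preferences were studied by \cite{moulin84}, \cite{berga98} and \cite{bm09}. In particular, \cite{berga98} characterizes the strategyproof rules that depend only on the plateaus as max--min rules combined with tie-breaking. The idea of separating a rule into a max--min part and a tie-breaking part belongs to her paper and to \cite{bj94}. Our contribution is to solve the incentive constraints on the tie-breaking part explicitly, when it may depend on entire reports and may change the range. For two alternatives, \cite{ls06} attach a committee to each set of non-indifferent voters, which is a precursor of our families of schemes, and \cite{brr20} describe all two-valued strategyproof rules with indifference.

Recently, \cite{dpp26} considered agents who are either single-peaked or completely indifferent. They point out the difficulty of characterizing the onto strategyproof rules on that domain. For three or more agents, they show that the onto rules that also resist deviations by pairs are the target rules of \cite{thomson93}, with a default outcome. Theorem~\ref{thm:strong} is an analogue for arbitrary plateaus and ranges. Equivalences between individual and group strategyproofness, such as Theorem~\ref{thm:gsp}, are studied in general by \cite{bbm10}.

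\section{Our Model}

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, $S+i=S\cup\{i\}$ and $S-i=S\setminus\{i\}$. For $R\subseteq\RR$, $\conv(R)$ is its convex hull and $\overline R$ is its closure in $\overline\RR=\RR\cup\{-\infty,+\infty\}$. Intervals whose endpoints are in the wrong order are empty. A \emph{gap} of a closed set $R$ is a nonempty interval $(s,h)$ that is disjoint from $R$ and has $s,h\in R$. A \emph{segment} of $R$ is a nonempty set $R\cap[a,b]$, where we always take $a$ and $b$ to be the infimum and supremum of that set. For $a\le b$, $\med(y,a,b)=\max\{a,\min\{y,b\}\}$.

\paragraph{Facility Location Problems.}
Each agent $i\in[n]$ controls a nonempty finite multiset of real numbers and submits a report $D_i$ of the same kind. A mechanism $\pi$ maps each profile $\DD=(D_1,\dots,D_n)$ to a real number. Thus mechanisms are deterministic and know which locations were reported together. A \emph{partial profile} is a tuple $D_S=(D_i)_{i\in S}$ with $S\subseteq[n]$. An agent whose true locations are $D_i$ has loss
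\[
l(y,D_i)=\sum_{z\in D_i}|y-z|
\]
when the facility is at $y$. The loss is minimized on the median interval, or \emph{plateau}, $[y_i^0,y_i^1]$. It is strictly decreasing to the left of the plateau and strictly increasing to the right. This shape survives restriction to a closed set.

\begin{proposition}\label{prop:shape}
For a report $D$ and a nonempty closed $R\subseteq\RR$, there are $u=u(D,R)\le v=v(D,R)$ in $R$ such that the minimizers of $l(\cdot,D)$ on $R$ form the set $R\cap[u,v]$. The loss is strictly decreasing on $R\cap(-\infty,u]$ and strictly increasing on $R\cap[v,+\infty)$.
\end{proposition}

Indeed, if $R$ meets the plateau, then $u$ and $v$ are the extreme points of the intersection. Otherwise the minimizers are one or both of the points of $R$ adjacent to the plateau.

We call the minimizers the \emph{best points} of $D$ in $R$, and we say that $D$ is \emph{untied} on $R$ if $u=v$. In that case $D$ is also untied on each segment $R\cap[a,b]$, with best point $\med(u,a,b)$.

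\paragraph{Strategic considerations.}
We consider two settings.
\begin{itemize}
\item \textbf{Manipulation, replication and hiding.} Each agent may have, and may report, any nonempty finite multiset.
\item \textbf{Manipulation only.} Agent $i$ may have, and may report, any multiset of size $m_i$. The sizes $m_1,\dots,m_n\ge1$ are fixed and arbitrary.
\end{itemize}
All statements apply to both settings unless we say otherwise. The \emph{point report} $\pt{x}$ consists of one copy of $x$ in the first setting and $m_i$ copies in the second. It ranks outputs by their distance to $x$.

\paragraph{Desirable properties of mechanisms.}
We use the following standard notions.

\begin{definition}
A mechanism is \textbf{strategyproof} if, at every profile, no agent can lower her loss by changing her report. It is \textbf{group strategyproof} if no coalition has a joint report that lowers the loss of all its members. It is \textbf{strong group strategyproof} if no coalition has a joint report that lowers the loss of some member and raises the loss of none.
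\end{definition}

\begin{definition}
A mechanism is \textbf{anonymous} if permuting the reports never changes its output. It is \textbf{efficient} if its output is never Pareto dominated by another point of $\RR$.
\end{definition}

Fixing some reports in a strategyproof mechanism leaves a strategyproof mechanism for the remaining agents. We use this fact throughout.

\section{Strategyproof Facility Location Mechanisms}\label{sec:sp}

In this section, we characterize all strategyproof mechanisms. We first attach a scheme to each mechanism and find how it changes when a report is fixed. We then show that the resulting conditions are sufficient and can be solved in stages.

\begin{definition}
A \textbf{scheme} for a set $A$ of agents is a pair $\sigma=(R,\alpha)$. Here $R\subseteq\RR$ is nonempty and closed, and the constants $\alpha_T\in\overline R$, for $T\subseteq A$, are nondecreasing in $T$ under inclusion, with $\alpha_\emptyset=\inf R$ and $\alpha_A=\sup R$. Its \textbf{formula} is
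\begin{equation}\label{eq:g}
g(x)=\max_{T\subseteq A}\,\min\big(\{\alpha_T\}\cup\{x_j:j\in T\}\big),\qquad x\in\overline\RR^A .
\end{equation}
\end{definition}

A scheme for $A=\emptyset$ is a single real number. Let $e^T$ be the vector equal to $+\infty$ on $T$ and $-\infty$ elsewhere. For every real $t$,
\begin{equation}\label{eq:threshold}
g(x)>t\iff \alpha_{\{j\,:\,x_j>t\}}>t .
\end{equation}
Equations (\ref{eq:g}) and (\ref{eq:threshold}) give three properties.
\begin{itemize}
\item[(G1)] $g$ is continuous and nondecreasing, $g(e^T)=\alpha_T$, and $g(z,\dots,z)=z$ for $z\in R$. Replacing $x_j$ by $\med(x_j,\alpha_\emptyset,\alpha_A)$ does not change $g(x)$.
\item[(G2)] $g(y,x_{-i})=\med\big(y,g(-\infty,x_{-i}),g(+\infty,x_{-i})\big)$. For fixed $y$, this is the formula (\ref{eq:g}) on $A-i$ with constants $\med(y,\alpha_T,\alpha_{T+i})$.
\item[(G3)] For $j\ne i$, $g(x)$ does not change when $x_j$ moves within $[\alpha_{A-i},\alpha_{\{i\}}]$.
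\end{itemize}
To see (G3), note that if $\alpha_{A-i}\le t<\alpha_{\{i\}}$, then $g(x)>t$ if and only if $x_i>t$. In this sense $i$ is a dictator on the interval. For all other $t$, the move does not affect whether $x_j>t$.

\begin{lemma}\label{lem:range}
Let $F$ be a strategyproof mechanism for a nonempty set $A$ of agents, with range $R$.
\begin{itemize}
\item[(a)] If all agents report $\pt x$, the output is a point of $R$ nearest to $x$. The set $R$ is closed.
\item[(b)] Let $R'$ be the range of $F(D_i,\cdot)$. If a gap $(s,h)$ of $R'$ meets $R$, then $u(D_i,R)\le s$ and $h\le v(D_i,R)$.
\end{itemize}
\end{lemma}

\begin{proof}
Start from any profile and replace the reports by $\pt x$ one at a time. By strategyproofness, the distance from the output to $x$ never increases. This proves the first claim of (a). Taking $x$ in the closure of $R$ proves the second.

For (b), we first show that for each $w\in R\cap(s,h)$ there is an $x$ such that
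\begin{equation}\label{eq:probe}
F(D_i,\pt x,\dots,\pt x)=s,\quad\text{and $x$ has a unique nearest point $c$ in $R$, with } s<c\le w .
\end{equation}
Choose $x$ with $(s+w)/2<x<\min\{w,(s+h)/2\}$, avoiding the countably many midpoints of gaps of $R$. The only point of $R'$ nearest to $x$ is $s$, so (a) gives the stated output. Also, $w$ is nearer to $x$ than any point outside $(s,w]$. This proves (\ref{eq:probe}).

If $u(D_i,R)>s$, we can choose $w\le u(D_i,R)$. Then agent $i$ with locations $D_i$ strictly prefers $c$ to $s$. By (a), she obtains $c$ by reporting $\pt x$, a contradiction. The bound on $h$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:scheme}
Let $F$ be a strategyproof mechanism for $A$ with range $R$. There is a unique scheme $(R,\alpha)$ whose formula satisfies $F(D_A)=g(t)$ whenever each $D_j$ is untied on $R$ with best point $t_j$.
\end{lemma}

\begin{proof}
The case $A=\emptyset$ is trivial. By Lemma~\ref{lem:range}(b), fixing an untied report reduces the range to a segment, and the other untied reports stay untied on that segment. Repeating this, if all reports in $D_{-i}$ are untied on $R$, then the range of $F(\cdot,D_{-i})$ is a segment $R\cap[a,b]$. Strategyproofness gives $F(D_A)=\med(t_i,a,b)$, so $D_i$ can be replaced by $\pt{t_i}$. Hence $F(D_A)=H(t)$ for a function $H$ on $R^A$ that has, in each variable separately, the form $y\mapsto\med(y,a,b)$ with $a\le b$ in $\overline\RR$.

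We show by induction on $|A|$ that any $H:R^A\to\overline R$ with this property has the form (\ref{eq:g}), with nondecreasing constants in $\overline R$. This is clear for $A=\emptyset$. Otherwise fix $i\in A$, and let $H^-$ and $H^+$ be the limits of $H$ as $x_i\in R$ tends to $\inf R$ and $\sup R$. Both inherit the property, since the pairs $(a,b)$ range over a compact set and $\med$ is continuous. So they have constants $\alpha^-_T$ and $\alpha^+_T$ for $T\subseteq A-i$. As $H=\max\{H^-,\min\{x_i,H^+\}\}$, the constants $\alpha_T=\alpha_T^-$ and $\alpha_{T+i}=\max\{\alpha^-_T,\alpha^+_T\}$ represent $H$.

For our function $H$, we have $\alpha_\emptyset\le H\le\alpha_A$, and $H(z,\dots,z)=z$ on $R$ by Lemma~\ref{lem:range}(a). Thus $\alpha_\emptyset=\inf R$ and $\alpha_A=\sup R$. Finally, by (G1), $\alpha_T$ is the limit of $H(x)$ as $x_j\to\sup R$ on $T$ and $x_j\to\inf R$ off $T$. This gives uniqueness.
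\end{proof}

We call $(R,\alpha)$ the \emph{scheme of $F$}. It leaves the output at tied profiles undetermined. To describe those outputs, we follow the scheme as reports are fixed.

\begin{definition}\label{def:succ}
Let $\sigma=(R,\alpha)$ be a scheme for $A$, and let $D_i$ be a report of $i\in A$. Put $u=u(D_i,R)$, $v=v(D_i,R)$ and
\[
Z_i=(u,v)\cap(\alpha_{A-i},\alpha_{\{i\}}).
\]
A scheme $(R',\alpha')$ for $A-i$ is a \textbf{successor} of $\sigma$ under $D_i$ if
\begin{itemize}
\item[(S1)] $R'\subseteq R$;
\item[(S2)] $\med(u,\alpha_T,\alpha_{T+i})\le\alpha'_T\le\med(v,\alpha_T,\alpha_{T+i})$ for all $T\subseteq A-i$;
\item[(S3)] $(R\cap\conv(R'))\setminus R'\subseteq Z_i$.
\end{itemize}
\end{definition}

If $D_i$ is untied on $R$, there is no freedom: $R'$ is the segment $R\cap[\alpha'_\emptyset,\alpha'_{A-i}]$, and by (G2) the new formula is $g(u,\cdot)$.

\begin{lemma}\label{lem:nec}
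If $F$ is strategyproof, then the scheme of $F(D_i,\cdot)$ is a successor of the scheme of $F$ under $D_i$.
\end{lemma}

\begin{proof}
Let the schemes of $F$ and $F(D_i,\cdot)$ be $(R,\alpha)$ and $(R',\alpha')$, with formulas $g$ and $g'$. Condition (S1) is clear. If $A=\{i\}$, then (S3) is vacuous and (S2) says that $F(D_i)\in[u,v]$, which is true. So assume $|A|\ge2$.

Let $X=R'\cup(R\setminus\conv(R'))$. This subset of $R$ has the same infimum and supremum as $R$. Suppose each $j\ne i$ reports $\pt{x_j}$ with $x_j\in X$. These reports are untied on $R'$, so by Lemma~\ref{lem:scheme} and (G1) the output under $D_i$ is $g'(x)$. They are also untied on $R$. As in the proof of Lemma~\ref{lem:scheme}, the outputs available to $i$ form a segment $R\cap[a,b]$, and $g(y,x)=\med(y,a,b)$ for $y\in R$. Her best points in this segment lie between $\med(u,a,b)$ and $\med(v,a,b)$. Therefore
\[
g(u,x)\le g'(x)\le g(v,x).
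\]
Letting $x_j\to\sup R$ on $T$ and $x_j\to\inf R$ off $T$ gives (S2).

For (S3), let $w\in(R\cap\conv(R'))\setminus R'$. Then $w$ lies in a gap $(s,h)$ of $R'$, and $u\le s<h\le v$ by Lemma~\ref{lem:range}(b). Take $x$ and $c$ as in (\ref{eq:probe}). When the others report $\pt x$, the output $s$ is available to $i$, so she obtains it by reporting $\pt s$. Hence
\[
s=g(s,c,\dots,c)\ge\min\{\alpha_{A-i},c\}.
\]
Since $c>s$, we get $\alpha_{A-i}\le s$. In the same way, there is $c'<h$ with $h=g(h,c',\dots,c')\le\max\{\alpha_{\{i\}},c'\}$, so $\alpha_{\{i\}}\ge h$. Thus $w\in Z_i$.
\end{proof}

New gaps of the kind allowed by (S3) do occur.

\begin{example}
For each report $D_1$, pick any nonempty closed subset $C(D_1)$ of its plateau, and output the leftmost best point of $D_2$ in $C(D_1)$. This mechanism is strategyproof. Its scheme has $R=\RR$ and $g(x)=x_1$, so $Z_1=(y_1^0,y_1^1)$. Fixing $D_1$ reduces the range to $C(D_1)$.
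\end{example}

A \emph{consistent family} assigns to each partial profile $D_S$ a scheme $\sigma(D_S)$ for $[n]\setminus S$, such that $\sigma(D_S)$ is a successor of $\sigma(D_{S-i})$ under $D_i$ for every $i\in S$. At a full profile the scheme is a real number, so a consistent family defines a mechanism.

\begin{lemma}\label{lem:suf}
The mechanism $\pi$ defined by a consistent family is strategyproof, and $\sigma(D_S)$ is the scheme of $\pi(D_S,\cdot)$ for every $D_S$.
\end{lemma}

\begin{proof}
Let $\sigma(D_{-i})=(R,\alpha)$. By (S1) and (S2), $\pi(\DD)$ is a best point of $D_i$ in $R$. As $R$ does not depend on $D_i$, the mechanism is strategyproof.

Now let $\sigma(D_S)=(R,\alpha)$ have formula $g$, and put $A=[n]\setminus S$. We claim that $\pi(D_S,D_A)=g(t)$ whenever each $D_j$, $j\in A$, is untied on $R$ with best point $t_j$. This is trivial for $A=\emptyset$, and we use induction on $|A|$. Fix $i\in A$. The scheme $\sigma(D_{S+i})$ has a segment $R\cap[a,b]$ as its set and $g(t_i,\cdot)$ as its formula. The other reports are untied on this segment, with best points $\med(t_j,a,b)$. The induction hypothesis and (G1) give the claim.

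The range of $\pi(D_S,\cdot)$ is contained in $R$ by (S1), and it contains $R$ because $g(z,\dots,z)=z$ on $R$. The uniqueness in Lemma~\ref{lem:scheme} finishes the proof.
\end{proof}

It remains to find all consistent families. A scheme $\sigma(D_S)$ must be a successor of $|S|$ schemes at once. These were chosen separately and may have different ranges, so their demands might appear to conflict. The next lemma shows that they never do.

Fix $D_S$ with $S\ne\emptyset$, and put $A=[n]\setminus S$. Suppose that schemes $\sigma^W=\sigma(D_W)=(R^W,\alpha^W)$ are given for all $W\subsetneq S$. For $i\in S\setminus W$, let $u_i^W$, $v_i^W$ and $Z_i^W$ be as in Definition~\ref{def:succ} for $\sigma^W$ and $D_i$. For $T\subseteq A$ and $i\in S$, define
\[
L_{T,i}=\med\big(u_i^{S-i},\alpha_T^{S-i},\alpha_{T+i}^{S-i}\big),\qquad
U_{T,i}=\med\big(v_i^{S-i},\alpha_T^{S-i},\alpha_{T+i}^{S-i}\big),
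\]
and
\begin{equation}\label{eq:bounds}
L_T=\max_{i\in S}L_{T,i},\qquad U_T=\min_{i\in S}U_{T,i},\qquad
Q=\bigcap_{i\in S}R^{S-i},\qquad Z=\bigcap_{i\in S}Z_i^{S-i}.
\end{equation}
Both $L_T$ and $U_T$ are nondecreasing in $T$.

\begin{lemma}\label{lem:ext}
Suppose that $\sigma^{W+i}$ is a successor of $\sigma^W$ under $D_i$ whenever $i\notin W$ and $W+i\subsetneq S$. Then $L_T\le U_T$ and $L_T,U_T\in\overline Q$ for all $T\subseteq A$. The common successors of the schemes $\sigma^{S-i}$ under $D_i$, $i\in S$, are exactly the pairs $(R,\alpha)$ with
\begin{equation}\label{eq:menu}
\alpha_T\in\overline Q\cap[L_T,U_T]\ \text{ nondecreasing in }T,\qquad R=\big(Q\cap[\alpha_\emptyset,\alpha_A]\big)\setminus G,
\end{equation}
where $G$ is an open subset of $Z$ containing no $\alpha_T$. In particular, $\alpha=L$ and $G=\emptyset$ give a common successor.
\end{lemma}

To prove this, we first compare the demands of two agents.

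\begin{lemma}\label{lem:two}
Under the hypothesis of Lemma~\ref{lem:ext}, let $i,j\in S$ be distinct and let $W=S-i-j$. Then (a) $Z_i^W\subseteq Z_i^{W+j}$, and (b) $L_{T,i}\le U_{T,j}$ for every $T\subseteq A$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:two}]
Note that $\sigma^W$ is a scheme for $A+i+j$, and that $W+j=S-i$.

(a) By (S2), $\alpha_A^{W+j}\le\alpha^W_{A+j}$ and $\alpha^W_{\{i\}}\le\alpha^{W+j}_{\{i\}}$. Suppose that $Z_i^W=(s,h)$ is nonempty. Then $s$ and $h$ are best points of $D_i$ in $R^W$, and
\begin{equation}\label{eq:chain}
\alpha_A^{W+j}\le\alpha^W_{A+j}\le s<h\le\alpha^W_{\{i\}}\le\alpha^{W+j}_{\{i\}}.
\end{equation}
In particular, $s,h\in\conv(R^{W+j})$. Neither lies in $Z_j^W$, whose points exceed $\alpha^W_{A+i}\ge\alpha^W_{\{i\}}$. By (S3), both belong to $R^{W+j}$. As $R^{W+j}\subseteq R^W$, they are best points of $D_i$ in $R^{W+j}$. Together with (\ref{eq:chain}), this gives $(s,h)\subseteq Z_i^{W+j}$.

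(b) Write $u=u_i^W$ and $v=v_j^W$. Let $\gamma(x_i,x_j)$ be the formula of $\sigma^W$ with the coordinates in $A$ set to $e^T$. We prove that
\[
L_{T,i}\le\gamma(u,v)\le U_{T,j}.
\]
By (S2) and (G2), $\alpha_T^{W+j}\le\gamma(-\infty,v)$ and $\alpha^{W+j}_{T+i}\le\gamma(+\infty,v)$. So for every $y$,
\begin{equation}\label{eq:compare}
\med\big(y,\alpha_T^{W+j},\alpha_{T+i}^{W+j}\big)\le\gamma(y,v).
\end{equation}
Let $w=u$ if $u\notin Z_j^W$, and otherwise let $w$ be the right endpoint of $Z_j^W$. Then $w\ge u$ and $w\in R^W\setminus Z_j^W$. Moreover, $\gamma(w,v)=\gamma(u,v)$ by (G3). We claim that
\begin{equation}\label{eq:top}
u_i^{W+j}\le\max\{w,\alpha_\emptyset^{W+j}\}.
\end{equation}
The loss of $D_i$ is nondecreasing on $R^W\cap[u,+\infty)$. Hence every point of $R^{W+j}\cap[u,+\infty)$ is an upper bound for $u_i^{W+j}$. If $w\in\conv(R^{W+j})$, then $w$ is such a point by (S3). If $w<\inf R^{W+j}$, then $\alpha_\emptyset^{W+j}$ is such a point. If $w>\sup R^{W+j}$, then (\ref{eq:top}) is immediate.

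Since $\alpha_\emptyset^{W+j}\le\alpha_T^{W+j}$, inequalities (\ref{eq:top}) and (\ref{eq:compare}) give
\[
L_{T,i}\le\med\big(w,\alpha_T^{W+j},\alpha_{T+i}^{W+j}\big)\le\gamma(w,v)=\gamma(u,v).
\]
The other inequality is the mirror image. Let $w'=v$ if $v\notin Z_i^W$, and otherwise let $w'$ be the left endpoint of $Z_i^W$. The same argument gives $v_j^{W+i}\ge\min\{w',\alpha^{W+i}_{A+j}\}$, and then
\[
U_{T,j}\ge\med\big(w',\alpha_T^{W+i},\alpha_{T+j}^{W+i}\big)\ge\gamma(u,w')=\gamma(u,v).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ext}]
Clearly $L_{T,i}\le U_{T,i}$, so Lemma~\ref{lem:two}(b) gives $L_T\le U_T$. The definitions also give $U_\emptyset<+\infty$ and $L_A>-\infty$. Put $I=[L_\emptyset,U_A]$. Every real point of $I$ lies in $\conv(R^{S-j})$ for all $j\in S$.

\paragraph{Step 1: Comparing the ranges.} We claim that for each $i\in S$,
\begin{equation}\label{eq:ranges}
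(R^{S-i}\cap I)\setminus Q\subseteq Z_i^{S-i}.
\end{equation}
A point $z$ of the left side is missing from $R^{S-j}$ for some $j\ne i$. With $W=S-i-j$, we have $z\in R^W$ and $z\in\conv(R^{W+i})\setminus R^{W+i}$. By (S3) and Lemma~\ref{lem:two}(a), $z\in Z_i^W\subseteq Z_i^{S-i}$.

\paragraph{Step 2: The bounds lie in $\overline Q$.} Choose $i$ with $L_T=L_{T,i}$. This point lies in $\overline{R^{S-i}}\cap I$. It is at most $\max\{u_i^{S-i},\alpha_A^{S-i}\}$, so it is not in $Z_i^{S-i}$. If it is finite, (\ref{eq:ranges}) puts it in $Q$. If it is infinite, take points of $R^{S-i}$ tending to it. They eventually lie in $I$ and outside the bounded set $Z_i^{S-i}$, hence in $Q$. The argument for $U_T$ is the same, using $U_{T,i}\ge\min\{v_i^{S-i},\alpha^{S-i}_{\{i\}}\}$.

\paragraph{Step 3: The common successors.} A scheme $(R,\alpha)$ satisfies (S1) and (S2) for all $i\in S$ if and only if $R\subseteq Q$ and $L\le\alpha\le U$. In that case $\conv(R)\subseteq I$. By (\ref{eq:ranges}), it then satisfies (S3) for all $i$ if and only if $(Q\cap\conv(R))\setminus R\subseteq Z$. So every common successor has the form (\ref{eq:menu}), with $G=Z\setminus R$, and every scheme of that form is a common successor.

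Finally, each pair in (\ref{eq:menu}) is a scheme. The set $R$ is closed and contains every finite $\alpha_T$. An infinite $\alpha_T$ is a limit of points of $Q$. These points eventually lie in $R$, because $G$ is bounded, $\alpha_\emptyset<+\infty$ and $\alpha_A>-\infty$. Thus all $\alpha_T$ lie in $\overline R$, and $R$ is nonempty with infimum $\alpha_\emptyset$ and supremum $\alpha_A$.
\end{proof}

We can now state the characterization.

\begin{theorem}\label{thm:main}
Allow either manipulation, replication and hiding, or manipulation only with arbitrary sizes $m_1,\dots,m_n$. A mechanism $\pi$ is strategyproof if and only if it is obtained as follows.
\begin{enumerate}
\item Choose any scheme for $[n]$ and assign it to the empty partial profile.
\item For $k=1,\dots,n$ in turn, and independently for each partial profile $D_S$ with $|S|=k$, compute $L,U,Q,Z$ by (\ref{eq:bounds}) and choose any $\sigma(D_S)$ of the form (\ref{eq:menu}).
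\item Let $\pi(\DD)$ be the real number $\sigma(\DD)$.
\end{enumerate}
A choice in step 2 is always available, whatever was chosen earlier. Different families of schemes give different mechanisms.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ext} and induction on $k$, a choice is always available, and the construction produces exactly the consistent families. By Lemma~\ref{lem:nec}, the schemes of the restrictions $\pi(D_S,\cdot)$ of a strategyproof mechanism form a consistent family, and this family defines $\pi$. By Lemma~\ref{lem:suf}, each consistent family defines a strategyproof mechanism and can be recovered from it.
\end{proof}

The proofs in this section use only Proposition~\ref{prop:shape} and the availability of point reports. So Theorem~\ref{thm:main} holds whenever each agent's domain consists of single-plateau preferences on $\RR$ with compact plateaus and includes all symmetric single-peak preferences. The domains may differ between agents.

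\section{Efficient Strategyproof Facility Location Mechanisms}\label{sec:eff}

Efficiency removes the gaps and leaves only the constants. Call a report \emph{wide} if $y_i^0<y_i^1$. For a partial profile, let
\[
p(D_S)=\min_{i\in S}y_i^1,\qquad q(D_S)=\max_{i\in S}y_i^0,
\]
with $p=+\infty$ and $q=-\infty$ when $S=\emptyset$. The efficient outputs at $\DD$ are the points between $p=p(\DD)$ and $q=q(\DD)$, in whichever order these occur. Indeed, if $q\le p$, then $[q,p]$ is the intersection of all plateaus. If $p<q$, then any move from a point of $[p,q]$ hurts an agent attaining $p$ or $q$, and any other point is dominated by the nearer endpoint.

\begin{lemma}\label{lem:interval}
If $\pi$ is efficient and strategyproof, then the range of $\pi(D_S,\cdot)$ is an interval for every $D_S$.
\end{lemma}

\begin{proof}
The range is $\RR$ for $S=\emptyset$ and a single point for $S=[n]$. For the other sets we use induction on $|S|$. Suppose that $z$ lies in a gap of the range. For each $i\in S$, the range of $\pi(D_{S-i},\cdot)$ is an interval and therefore contains $z$. By (S3), $z$ lies strictly between two best points of $D_i$ in that interval, so it lies in the plateau of $D_i$. If all agents outside $S$ report $\pt z$, then $z$ is the only efficient output. Thus $z$ is in the range, a contradiction.
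\end{proof}

\begin{theorem}\label{thm:eff}
A mechanism $\pi$ is efficient and strategyproof if and only if
\begin{equation}\label{eq:eff}
\pi(\DD)=\max_{T\subseteq A}\,\min\big(\{\alpha_T(D_S)\}\cup\{y_j^0:j\in T\}\big),
\end{equation}
where $S$ is the set of agents with wide reports and $A=[n]\setminus S$. Here the constants $\alpha_T(D_S)\in\overline\RR$ are given for all partial profiles $D_S$ of wide reports and all $T\subseteq A$, and they satisfy the following conditions.
\begin{itemize}
\item[(E1)] $\alpha_T(D_S)$ is nondecreasing in $T$.
\item[(E2)] For each $i\in S$, with $a=\alpha_T(D_{S-i})$ and $b=\alpha_{T+i}(D_{S-i})$,
\[
\med(y_i^0,a,b)\le\alpha_T(D_S)\le\med(y_i^1,a,b).
\]
\item[(E3)] If $A\ne\emptyset$, then $\alpha_\emptyset(D_S)\le q(D_S)$ and $\alpha_A(D_S)\ge p(D_S)$. If $A=\emptyset$, then $\alpha_\emptyset(D_S)$ lies between $p(D_S)$ and $q(D_S)$.
\end{itemize}
The constants are determined by $\pi$. For every $k$, any choice of them that satisfies these conditions for $|S|\le k$ extends to all partial profiles of wide reports.
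\end{theorem}

\begin{proof}
Let $\pi$ be efficient and strategyproof, and take the constants of its schemes. All ranges are intervals by Lemma~\ref{lem:interval}. On an interval, $u$ and $v$ are the projections of $y_i^0$ and $y_i^1$, so (S2) is equivalent to (E2). Reports that are not wide are untied on an interval, so Lemma~\ref{lem:scheme} and (G1) give (\ref{eq:eff}). For $A=\emptyset$, (E3) is efficiency. Suppose $A\neq\emptyset$ and $\alpha_\emptyset(D_S)>q(D_S)$. If the agents in $A$ report $\pt x$ with $x<\alpha_\emptyset(D_S)$, then the output exceeds both $p(\DD)$ and $q(\DD)$, contradicting efficiency. The other inequality is symmetric.

Conversely, suppose that (E1)--(E3) hold. If $A=\emptyset$, the output is efficient by (E3). Otherwise
\[
p(\DD)\le\min\Big\{\alpha_A(D_S),\min_{j\in A}y_j^0\Big\}\le\pi(\DD)\le\max\Big\{\alpha_\emptyset(D_S),\max_{j\in A}y_j^0\Big\}\le q(\DD),
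\]
so the output is again real and efficient. Now fix $i$ and $D_{-i}$. Let $W$ be the set of other agents with wide reports, and let $x$ list the medians of the agents outside $W+i$. Let $g$ be the formula with constants $\alpha(D_W)$, and put $a=g(-\infty,x)$ and $b=g(+\infty,x)$. By (E2) and (G2), every report $D_i$, wide or not, gives
\[
\med(y_i^0,a,b)\le\pi(\DD)\le\med(y_i^1,a,b).
\]
So $i$ receives a best point of an interval that does not depend on her report. Hence $\pi$ is strategyproof. The constants are recovered from (\ref{eq:eff}) by sending the point reports of the agents in $A$ to $\pm\infty$.

For the extension, fix $D_S$ with $S\ne\emptyset$, and suppose the constants have been chosen for its proper subprofiles. Pair each list of constants with the real interval between its smallest and largest entries. The resulting schemes satisfy the hypothesis of Lemma~\ref{lem:ext}. Condition (E2) for $D_S$ reads $L\le\alpha(D_S)\le U$, and the lemma gives $L\le U$. Moreover,
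\[
L_\emptyset\le\max_{i\in S}\max\{y_i^0,\alpha_\emptyset(D_{S-i})\}\le q(D_S),
\]
and likewise $U_A\ge p(D_S)$. If $A\ne\emptyset$, take $\alpha_A=U_A$ and $\alpha_T=L_T$ for $T\ne A$. If $A=\emptyset$, these inequalities show that $[L_\emptyset,U_\emptyset]$ meets the interval between $p(D_S)$ and $q(D_S)$, and we take the leftmost common point.
\end{proof}

Adding anonymity brings us back to the hypotheses of \cite{yc20}.

\begin{corollary}\label{cor:anon}
A mechanism $\pi$ is anonymous, efficient and strategyproof w.r.t.\ manipulation, replication and hiding if and only if
\[
\pi(\DD)=\med\big(x_1,\dots,x_k,\alpha_0(E),\dots,\alpha_k(E)\big).
\]
Here $E$ is the multiset of wide reports, $x_1,\dots,x_k$ are the medians of the other $k=n-|E|$ reports, and the constants $\alpha_0(E)\le\dots\le\alpha_k(E)$ in $\overline\RR$ satisfy two conditions.
\begin{itemize}
\item If $E'$ is obtained from $E$ by removing one report with plateau $[y^0,y^1]$, then for $0\le r\le k$,
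\[
\med\big(y^0,\alpha_r(E'),\alpha_{r+1}(E')\big)\le\alpha_r(E)\le\med\big(y^1,\alpha_r(E'),\alpha_{r+1}(E')\big).
\]
\item If $k\ge1$, then $\alpha_0(E)\le q(E)$ and $\alpha_k(E)\ge p(E)$. If $k=0$, then $\alpha_0(E)$ lies between $p(E)$ and $q(E)$.
\end{itemize}
The constants are unique, and any valid choice for all $E$ up to a given size extends to all $E$.
\end{corollary}

\begin{proof}
By the uniqueness in Theorem~\ref{thm:eff}, $\pi$ is anonymous if and only if $\alpha_T(D_S)$ depends only on $|T|$ and on the multiset of reports in $D_S$. The extension in the proof of that theorem preserves this symmetry. If exactly $r$ of the $x_j$ exceed $t$, then the displayed median exceeds $t$ if and only if $\alpha_r(E)>t$. By (\ref{eq:threshold}), it equals (\ref{eq:eff}).
\end{proof}

Theorem 4.1 of \cite{yc20} describes this class by the formula
\begin{equation}\label{eq:yc}
\med(y_1^*,\dots,y_n^*,\alpha_1,\dots,\alpha_{n-1}),\qquad y_i^*=\beta y_i^0+(1-\beta)y_i^1,
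\end{equation}
with a constant $\beta\in[0,1]$. They note that this particular tie-breaking rule is adopted for simplicity. Formula (\ref{eq:yc}) agrees with Corollary~\ref{cor:anon} on profiles without wide reports. On the full domain it is neither sufficient nor necessary, and no formula in the plateaus alone can replace it.

\begin{example}\label{ex:correction}
Let $n=3$, $\alpha_1=-\infty$ and $\alpha_2=+\infty$. Consider the reports $\{0,1\}$, $\{0,1\}$ and $\{x\}$, where $x\in[0,1]$ and $x\ne1-\beta$. Formula (\ref{eq:yc}) outputs $1-\beta$, which is Pareto dominated by $x$.

In the other direction, take $\alpha(\emptyset)=(-\infty,-\infty,+\infty,+\infty)$ in Corollary~\ref{cor:anon}. For $E=\{D\}$, the conditions say that $\alpha_0(E)=-\infty$, $\alpha_2(E)=+\infty$, and $\alpha_1(E)$ is any point of the plateau of $D$. Choose the point of the plateau nearest to the mean of $D$, and extend. The resulting mechanism is anonymous, efficient and strategyproof. It satisfies
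\[
\pi(\{0,0,4,4\},\{0\},\{4\})=2,\qquad \pi(\{0,0,4,8\},\{0\},\{4\})=3,
\]
although the two profiles have the same plateaus.
\end{example}

In this example $\alpha_1(\{D\})$ can be chosen independently for each wide report $D$. So already for $n=3$ the class is larger than the continuum, and finitely many real parameters cannot describe it.

\subsection{Strategyproofness w.r.t.\ Manipulation Only}

We now turn to the question of \cite{yc20}. Consider a mechanism defined on profiles of all sizes, when agents can change the values of their locations but not their number. An anonymous mechanism may then treat agents differently according to their sizes.

\begin{theorem}\label{thm:mani}
A mechanism on profiles of all sizes is strategyproof w.r.t.\ manipulation if and only if, separately for each size vector $(m_1,\dots,m_n)$, it is given by Theorem~\ref{thm:main}. It is also efficient if and only if each of these restrictions is given by Theorem~\ref{thm:eff}. In either case, it is anonymous if and only if, with $A=[n]\setminus S$,
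\begin{itemize}
\item the range at $D_S$ depends only on the multiset of reports in $D_S$ and the multiset of sizes in $A$, and
\item $\alpha_T(D_S)$ depends only on these two multisets and the multiset of sizes in $T$.
\end{itemize}
Valid choices with this symmetry for $|S|\le k$ always extend to an anonymous mechanism of the same class.
\end{theorem}

\begin{proof}
A manipulation never changes the size vector, which gives the first two claims. Permuting the agents of a mechanism permutes its schemes. As the schemes and the mechanism determine each other, anonymity is equivalent to invariance of the schemes, which is the stated condition. If the schemes chosen so far are invariant, then so are $L,U,Q,Z$. Hence so are the particular extensions given in Lemma~\ref{lem:ext} and in the proof of Theorem~\ref{thm:eff}.
\end{proof}

For $n\ge2$, this class is strictly larger than the class for all three types of behavior, even under anonymity and efficiency. At the empty partial profile, set $\alpha_T=+\infty$ if $T$ holds more than half of all locations, and $\alpha_T=-\infty$ otherwise. This is the weighted median used by \cite{pt09}. By Theorem~\ref{thm:mani}, it extends to an anonymous, efficient mechanism that is strategyproof w.r.t.\ manipulation. If one agent has $\{1\}$ and all others have $\{0\}$, the output is $0$. She moves it to $1$ by reporting her location $n$ times.

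\section{Group Strategyproof Facility Location Mechanisms}

Group strategyproofness imposes no further restriction, even without anonymity and efficiency.

\begin{theorem}\label{thm:gsp}
A mechanism is group strategyproof if and only if it is given by Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
We must show that a strategyproof mechanism is group strategyproof. Fix the reports outside a coalition $A$. Let $F$ be the remaining mechanism, with range $R$ and formula $g$. Suppose that $F(D_A)=y$ and that all members strictly prefer some $z\in R$, say with $z>y$.

Take $i\in A$. She strictly prefers every point of $(y,z]$ to $y$, so none of these points is available to her. Her set of available outputs is closed by Lemma~\ref{lem:range}, so it misses $(y,z+\varepsilon)$ for some $\varepsilon>0$. Choose $x_i$ with $(y+z)/2<x_i<(y+z+\varepsilon)/2$ that is not the midpoint of a gap of $R$. Replacing $D_i$ by $\pt{x_i}$ keeps the output at $y$.

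Do this for each member in turn. The final reports are untied on $R$. Their best points $t_i$ exceed $y$, because $z$ is nearer to $x_i$ than any point of $(-\infty,y]$. Lemma~\ref{lem:scheme} gives $y=g(t)\ge\min_i t_i>y$, a contradiction.
\end{proof}

Strong group strategyproofness is much more demanding, since an indifferent agent can now help another agent. \cite{yc20} observed that most mechanisms of the form (\ref{eq:yc}) fail it. We determine all mechanisms that satisfy it. For a nonempty closed set $R$, write
\[
p_R=\min_{i\in[n]}v(D_i,R),\qquad q_R=\max_{i\in[n]}u(D_i,R).
\]

\begin{theorem}\label{thm:strong}
Let $n\ge3$. A mechanism $\pi$ is strong group strategyproof w.r.t.\ manipulation, replication and hiding if and only if there are a nonempty closed $R\subseteq\RR$ and a target $\tau\in\overline R$ such that, at every profile,
\[
\pi(\DD)=\med(\tau,p_R,q_R)\ \text{ if }p_R<q_R,\qquad
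\pi(\DD)\in R\cap[q_R,p_R]\ \text{ if }q_R\le p_R .
\]
\end{theorem}

\begin{proof}
Let $\pi$ be strong group strategyproof, with scheme $(R,\alpha)$ and formula $g$. Suppose that $\alpha_T<\alpha_{T+i}$ for some $T\ne\emptyset$ with $T+i\ne[n]$. Choose $s<h$ in $R\cap[\alpha_T,\alpha_{T+i}]$. Let the agents in $T$ have $\{h\}$, let $i$ have $\{s,h\}$, and let the rest have $\{s\}$. By Lemma~\ref{lem:scheme}, $i$ obtains $s$ by reporting $\{s\}$ and $h$ by reporting $\{h\}$. Both are optimal for her. At least one differs from the truthful output, and by choosing it she strictly helps an agent located there. This is a contradiction. Since $n\ge3$, any two nonempty proper subsets of $[n]$ are linked through such subsets by adding or removing one agent at a time. So their constants have a common value $\tau$.

The grand coalition can obtain any point of $R$, so the output is Pareto optimal within $R$. By Proposition~\ref{prop:shape}, it lies between $p_R$ and $q_R$. This settles the case $q_R\le p_R$. Otherwise, put $y=\pi(\DD)$ and $z=\med(\tau,p_R,q_R)\in R$, and suppose $y<z$. Then $z>p_R$, so $\tau\ge z$. Choose $k$ with $u(D_k,R)=q_R$. Replacing the other reports by $\pt y$ one at a time keeps the output at $y$. Now $k$ can report $\pt z$ and obtain $g(z,y,\dots,y)=z$. She strictly prefers this, since $y<z\le u(D_k,R)$. The case $y>z$ is symmetric, so $y=z$.

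Conversely, let $\pi$ have the stated form. All its outputs lie in $R$. If $q_R\le p_R$, every agent receives a best point of $R$, and nobody can gain. Otherwise let $z=\pi(\DD)$. Suppose a coalition moves the output to $z'$, helping some member and hurting none, and say $z'<z$. All losses are nonincreasing on $R\cap(-\infty,p_R]$, so $z>p_R$ and hence $\tau\ge z$. An agent $k$ with $u(D_k,R)=q_R\ge z$ is hurt, so she is outside the coalition. The new profile therefore has $q_R'\ge q_R$. In both cases of the formula, $z'\ge\min\{\tau,q_R'\}\ge z$, a contradiction.
\end{proof}

\section{Future Directions}

Our proofs rely on the availability of every point report. They do not apply when locations can be verified, so that agents can only hide or replicate them. A characterization for that setting would need different arguments.

The extension lemma also uses the order of the line, since pairwise comparisons of lower and upper bounds are enough to find a common point. We do not know whether a similar staged construction exists on trees, for randomized mechanisms, or for the regression problems of \cite{dfp10}.

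\end{document}
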